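# The general form of minimum-entropy estimators and its consequences for causal inference in feedback-stabilized networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-entropy (ME) estimation measures the influence of one time series on another by the entropy rate that a stable causal filter can remove. Its known solution reproduces the Granger causality measure (GCM), but requires a diagonal block of the autoregressive model to be stably invertible. This work determines the form of the solution without that assumption, for every positive definite rational spectrum in any dimension. If the block has an unstable zero, the frequency-domain ME causality becomes a measure with a bounded number of negative atoms. For a multivariate target with simple spectrum, the limiting whitening filter is given by a Baker–Akhiezer function on an algebraic curve. In every case some optimum is described by linear differential equations of bounded order and degree. Curves of positive genus already occur in a first-order network with four nodes. Finally, for a two-channel target it is NP-hard to decide whether stable filters remove almost all of the GCM or almost none of it.

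## 1 Introduction

Directed interactions in brain networks are often inferred from the prediction of one signal by the past of another. The GCM [1, 2] quantifies the improvement in prediction, and for Gaussian processes it equals twice the transfer entropy [3]. Ning and Rathi [4] proposed to realize this quantity by a signal. A causal filter of the source is subtracted from the target so that the residual has the least entropy rate, and the spectrum of the residual gives a frequency-domain GCM (fGCM). Ning [5] built three conditional measures on this operation.

These constructions assume that the target's diagonal block $G_{xx}$ in the vector autoregressive (VAR) model is stably invertible. The general solution was left open in [5], together with the hypothesis that stable filters otherwise fall short of the GCM. The assumption excludes targets that are unstable in isolation and stabilized by feedback. This is the defining property of the excitatory population in inhibition-stabilized models of the cortex [6, 7].

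Several related problems have been studied. Root conditions also limit Geweke's spectral formula [2, 8], and [9] analyzed unstable plants in autoregressive identification. Zero-free functions describe stable controllers [10], and [11] studied the corresponding scalar $H^2$ problem. In function theory, [12, 13] showed that scalar zero-free extremal functions have atomic singular factors; see also [14]. The scalar formula below follows that pattern. Its usual derivation takes the logarithm of the unknown function, which does not linearize the problem for matrices. To my knowledge, the form of the matrix extremals has not been determined before.

Three main results are proved here.

1. **Spectral atoms (Proposition 2).** The limiting fGCM is the logarithm of a rational function minus a bounded number of point masses. The masses are present exactly when $G_{xx}$ has an unstable zero.
2. **The general form of the optimum (Proposition 3).** An optimal filter in any dimension has a bounded number of parameters and is obtained from algebraic curves. Rational functions and their exponentials do not suffice (Proposition 6).
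3. **Hardness (Proposition 4).** Unless P = NP, no polynomial-time algorithm approximates the ME causality within any constant factor or additive constant.

The key observation is that an optimum $Z$ can be varied by multiplication on either side, which makes both $ZZ^*$ and $Z^*Z$ rational. The passage from such an isospectral pair to a function on a curve is borrowed from integrable systems [15, 16]. The hardness proof embeds a static pole-placement problem in the filtering problem. Hardness of static feedback design was shown in [17–19], whereas the filters here have unrestricted order.

Section 2 collects background material, and Section 3 proves the main results. Section 4 describes two networks, which are analyzed in Section 5. Sections 6 and 7 contain the discussion and conclusions. Two function-theoretic propositions are proved in the Appendix.

## 2 On GCM, ME estimation and inner functions

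### 2.1 Notations and spectral factorizations

Let $\mathbb D$ be the open unit disk and $\mathbb T$ the unit circle, with $z=e^{i\theta}$ representing the lag operator $L$. The mean over $\mathbb T$ is denoted by $\langle\cdot\rangle$, and $\|Z\|_2^2=\langle\operatorname{tr}ZZ^*\rangle$. The projections $P_{\le0}$ and $P_{>0}$ retain the indicated Fourier coefficients. Filters and their variations have real coefficients. A rational function $R^*$ on $\mathbb T$ is extended as $R(1/z)^T$.

Let $(\boldsymbol x;\boldsymbol y)$ be a zero-mean stationary Gaussian process with $\boldsymbol x_t\in\mathbb R^n$. Its power spectral density $S$ is assumed to be rational, bounded and positive definite on $\mathbb T$. The strict pasts are denoted by $\mathcal X_-$ and $\mathcal Y_-$. Take minimum-phase factorizations
$$S_y=W_yW_y^*,\qquad S_{x|y}:=S_x-S_{xy}S_y^{-1}S_{yx}=WW^*,$$
and put $\Phi=S_{xy}S_y^{-1}W_y$. Then
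$$\boldsymbol y=W_y(L)\boldsymbol\eta,\qquad \boldsymbol x=\Phi(L)\boldsymbol\eta+W(L)\boldsymbol\xi, \tag{1}$$
where $\boldsymbol\eta$ and $\boldsymbol\xi$ are independent standard white noises.

Let $d$ be the number of poles of $\Phi$ in $\mathbb D$, counted by McMillan degree. Let $q_0$ be a real polynomial with all zeros in $\mathbb D$ such that $q_0\Phi$ has no poles there. It can be chosen with degree $d$.

For a VAR model of order $p$, the factor $W^{-1}$ is a polynomial of degree at most $p$, and
$$\Phi=-W\,(z^pW^{-*})^{-1}\,z^p(S^{-1})_{xy}\,W_y.$$
Hence $d\le np$, and one may take
$$q_0=\det(z^pW^{-*}). \tag{2}$$

### 2.2 GCM and the ME-based formulation

Let $G(L)(\boldsymbol x;\boldsymbol y)=(\boldsymbol\epsilon_x;\boldsymbol\epsilon_y)$ be the VAR representation, with $G(0)=I$ and innovation covariance $\Omega$. The model is called *feedback-stabilized* if $\det G_{xx}$ has a zero in $\mathbb D$.

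For a process $\boldsymbol r$, let $\Sigma_r$ be the error covariance of prediction from its own past. Its entropy rate is $\frac12\ln\det\Sigma_r$ plus a constant, and $\ln\det\Sigma_r=\langle\ln\det S_r\rangle$ [20]. The GCM and the ME-based GCM are
$$\mathcal F=\ln\frac{\det\Sigma_x}{\det\Omega_{xx}},\qquad
\mathcal F^{\rm ME}=\sup_{F\in zH^2}\ln\frac{\det\Sigma_x}{\det\Sigma_r},\qquad \boldsymbol r=\boldsymbol x-F(L)\boldsymbol y. \tag{3}$$
The fGCM associated with a filter $F$ is $\mathrm f_F=\ln(\det S_x/\det S_r)$. If $G_{xx}$ is stably invertible, then $F=-G_{xx}^{-1}G_{xy}$ is optimal and $\mathcal F^{\rm ME}=\mathcal F$ [4].

### 2.3 On inner functions

For a finite positive singular measure $\mu$ on $\mathbb T$, put
$$s_\mu(z)=\exp\Big(-\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)\Big).$$
The following classical facts are used [21–23].

- A zero-free $f\in H^\infty$ is an outer function times some $s_\mu$, and $\ln|f|$ is the Poisson integral of $\ln|f|\,d\theta/2\pi-\mu$. Up to constants, the inner divisors of $s_\mu$ are the $s_\nu$ with $\nu\le\mu$.
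- The polynomial multiples of an outer function are dense in $H^2$.
- A closed shift-invariant subspace of $H^2(\mathbb C^n)$ that contains $s_\mu H^2(\mathbb C^n)$ equals $VH^2(\mathbb C^n)$. Here $V$ is an $n\times n$ inner function, unique up to a constant unitary right factor (Beurling–Lax).
- Holomorphic matrix functions on $\mathbb D$ with nonnegative Hermitian part and bounded value at $0$ form a normal family. Each such Hermitian part is the Poisson integral of a nonnegative matrix measure (Herglotz).
- A matrix function that is holomorphic near $\zeta\in\mathbb T$ and Hermitian on $\mathbb T$ has holomorphic eigenvalues near $\zeta$ (Rellich).

## 3 ME estimation without stable inversion

### 3.1 A formulation based on whitening filters

Let $\mathcal N$ be the set of $n\times n$ functions $A\in H^2$ whose determinant has no zero in $\mathbb D$. For $A\in H^2$, put
$$Z=AW,\qquad R=P_{\le0}(A\Phi),\qquad Q(A)=\langle ZZ^*+RR^*\rangle.$$
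By (1), every $B\in zH^2$ satisfies
$$\operatorname{var}\big(A(L)\boldsymbol x+B(L)\boldsymbol y\big)\succeq Q(A), \tag{4}$$
with equality for $B=-P_{>0}(A\Phi)W_y^{-1}$. Thus $Q(A)=\operatorname{var}(A(L)\boldsymbol x\mid\mathcal Y_-)$. Define
$$J(A)=\operatorname{tr}Q(A)-n-\ln|\det A(0)|^2.$$

If $q=zq_0$ divides $Z$, then $R=0$ and $A(0)=0$. Therefore
$$J(A)=\mathcal J(Z):=\|Z\|_2^2+\gamma(Z), \tag{5}$$
where $\gamma$ is a smooth function of the remainder of $Z$ modulo $q$.

**Proposition 1.** *Every minimizing sequence for $J$ on $\mathcal N$ has a subsequence that converges in $H^2$ to a minimizer, and*
$$\mathcal F^{\rm ME}=\ln\det\Sigma_x-\min_{\mathcal N}J. \tag{6}$$
*Stable rational filters give the same supremum in (3). If the model is feedback-stabilized, then $\mathcal F^{\rm ME}<\mathcal F$. Otherwise $\mathcal F^{\rm ME}=\mathcal F$, and the minimizers are $O\Omega_{xx}^{-1/2}G_{xx}$ with $O$ orthogonal.*

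*Proof.* Since $|\det Z(0)|^2\le(\|Z\|_2^2/n)^n$, an upper bound on $J$ bounds $\|Z\|_2$ above and $|\det Z(0)|$ below. The term $\gamma$ is continuous under locally uniform convergence, and the norm is lower semicontinuous. By the theorems of Montel and Hurwitz, the sublevel sets in $\mathcal N$ are compact for this convergence. Along a convergent minimizing sequence the norms $\|Z\|_2$ converge to the norm of the limit, so convergence holds in $H^2$.

For any filter $F$, Eq. (1) gives $S_r\succeq S_{x|y}$. The inverse $A$ of the outer spectral factor of $S_r$ is therefore bounded and outer, with $AS_rA^*=I$. Taking $B=-AF$ in (4) gives $Q(A)\preceq I$, so
$$J(A)\le-\ln|\det A(0)|^2=\ln\det\Sigma_r. \tag{7}$$

Conversely, let $A\in\mathcal N$. Dilation and truncation give polynomials $A_k\to A$ in $H^2$ that are invertible on $\overline{\mathbb D}$. Choose $B_k$ with equality in (4). The filter $F_k=-A_k^{-1}B_k$ is stable and rational. The process $A_k(L)\boldsymbol r_k$ has covariance $Q(A_k)$ and innovation covariance $A_k(0)\Sigma_{r_k}A_k(0)^T$. Using $\ln\det Q\le\operatorname{tr}Q-n$ gives
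$$\ln\det\Sigma_{r_k}\le J(A_k)\to J(A).$$
This proves (6).

Finally, the error in predicting $A(L)\boldsymbol x$ from $\mathcal Y_-$ is $A(0)\boldsymbol\epsilon_x$ plus an element of the joint past. Hence $Q(A)\succeq X:=A(0)\Omega_{xx}A(0)^T$. Because $S$ is positive definite, equality holds exactly when $A=A(0)G_{xx}$. It follows that
$$J(A)\ge(\operatorname{tr}X-n-\ln\det X)+\ln\det\Omega_{xx}\ge\ln\det\Omega_{xx},$$
with equality throughout exactly when $A=O\Omega_{xx}^{-1/2}G_{xx}$. The remaining claims follow because the minimum is attained. ∎

This confirms the hypothesis of [5] and is the starting point for describing the optimum.

### 3.2 The ME-based fGCM as a measure

**Proposition 2.** *Let $A$ minimize $J$ on $\mathcal N$, and put $M=ZZ^*$.*

*(a) One has $M=I-RR^*$, and $\det A$ is a rational function times $s_\mu$. The measure $\mu$ consists of at most $d$ atoms, all at zeros of $\det M$.*

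*(b) The measure $\mu$ is nonzero if and only if the model is feedback-stabilized.*

*(c) Every maximizing sequence $F_k$ in (3) has a subsequence such that, for some minimizer $A$,*
$$\mathrm f_{F_k}\frac{d\theta}{2\pi}\ \longrightarrow\ \ln\frac{\det S_x\,\det M}{\det S_{x|y}}\,\frac{d\theta}{2\pi}-2\mu \tag{8}$$
*weakly as measures. The limit has total mass $\mathcal F^{\rm ME}$.*

*(d) In a feedback-stabilized model no filter attains (3), and $\operatorname{tr}\operatorname{var}(\boldsymbol r_k)\to\infty$ along every maximizing sequence.*

*Proof.* (a) For a matrix polynomial $h$ and small real $\varepsilon$, the function $(I+\varepsilon h)A$ belongs to $\mathcal N$. Since $P_{\le0}(hA\Phi)=P_{\le0}(hR)$, differentiating $J$ gives
$$\langle\operatorname{tr}h(M+RR^*-I)\rangle=0.$$
The function $M+RR^*-I$ is Hermitian, so all its Fourier coefficients vanish.

The function $R$ is a constant plus the principal parts of $A\Phi$ in $\mathbb D$, and its McMillan degree is at most $d$. Thus $\det M$ is a nonzero rational function of degree at most $2d$. Its zeros on $\mathbb T$ have even order, so there are at most $d$ of them. Proposition 7 in the Appendix, applied to (5), gives the rest of (a).

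(b) If the model is not feedback-stabilized, then $A$ is rational by Proposition 1, so $\mu=0$.

Conversely, suppose $\mu=0$. Then $A$ is bounded and $\det A$ is outer. The closure of the polynomial multiples $hA$ contains every $h\operatorname{adj}(A)A=h\det A$, so it is all of $H^2$. Hence the derivative of $J$ at $A$ vanishes in every direction. The directions in $zH^2$ show that the error in predicting $A(L)\boldsymbol x$ from $\mathcal Y_-$ is also orthogonal to $\mathcal X_-$. This error is therefore $A(0)\boldsymbol\epsilon_x$, and $G_{xx}=A(0)^{-1}A\in\mathcal N$.

(c) By (7), the outer whitening filters $A_k$ of the residuals form a minimizing sequence. Pass to a subsequence with $A_k\to A$. The functions
$$\mathrm f_{F_k}=\ln\det S_x+\ln|\det A_k|^2$$
are uniformly bounded above, because $S_{r_k}\succeq S_{x|y}$. Their means converge to $\mathcal F^{\rm ME}$, so they are bounded in $L^1$.

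Since $A_k$ is outer, the Poisson integral of $\ln|\det A_k|^2$ at $z$ equals $\ln|\det A_k(z)|^2$. It converges to $\ln|\det A(z)|^2$, which is the Poisson integral of $\ln|\det A|^2d\theta/2\pi-2\mu$. Poisson kernels span a dense subspace of $C(\mathbb T)$, and $|\det A|^2=\det M/\det S_{x|y}$ on $\mathbb T$. This proves (8).

(d) If the variances were bounded along a subsequence, then $\exp(-\mathrm f_{F_k}/n)$ would be bounded in $L^1$. The functions $\mathrm f_{F_k}$ would be uniformly integrable, and (8) would have no atoms. This contradicts (b). Applying this to a constant sequence excludes an optimal filter. ∎

### 3.3 The general form of the optimal filter

A *Baker–Akhiezer function* on a compact Riemann surface will mean a function that is meromorphic except at finitely many points. Near each of these it is a meromorphic function times $\exp(c/t)$, where $t$ is a local coordinate. Such functions are exponentials of Abelian integrals and have classical expressions in Riemann theta functions [15].

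**Proposition 3.** *For every minimizer $A=ZW^{-1}$, both $M=ZZ^*$ and $N=Z^*Z$ are rational on $\mathbb T$.*

*(a) If $n=1$ and $q_0^\sharp(z)=z^{\deg q_0}q_0(1/z)$, then*
$$Z(z)=\frac{a(z)}{q_0^\sharp(z)}\prod_j\exp\Big(-t_j\frac{\zeta_j+z}{\zeta_j-z}\Big),\qquad t_j\ge0. \tag{9}$$
*Here $a$ is a polynomial without zeros in $\mathbb D$, its degree is at most $\deg q_0$, and the $\zeta_j$ are its zeros on $\mathbb T$.*

*(b) Suppose $N$ has $n$ distinct eigenvalues at some point. Let $\mathcal C$ be the compact, possibly disconnected, Riemann surface of $\det(\lambda I-N(z))=0$. Then*
$$Z(z)=\sum_{P\in\mathcal C,\ z(P)=z}\varphi(P)K(P). \tag{10}$$
*Here $K$ is a meromorphic matrix function of rank one. The function $\varphi$ is a Baker–Akhiezer function whose essential singularities lie above the at most $d$ zeros of $\det M$ on $\mathbb T$.*

*(c) There is a bound $\Lambda(n,d)$ with the following property. Every model has a minimizer for which each entry $f$ of $Z$ satisfies a nontrivial equation*
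$$a_n(z)f^{(n)}+\dots+a_1(z)f'+a_0(z)f=0 \tag{11}$$
*with polynomial coefficients of degree at most $\Lambda(n,d)$. No assumption on the eigenvalues is needed.*

*Proof.* Rationality follows from Proposition 7, and (b) follows from Proposition 8.

For (a), the function $|q_0|^2M=|q_0|^2-(q_0R)(q_0R)^*$ is a nonnegative trigonometric polynomial of degree at most $\deg q_0$. Let $a$ be its Fejér–Riesz factor. Then $a/q_0^\sharp$ is the outer part of $Z$, and Proposition 2 gives the inner part.

For (c), repeated eigenvalues are separated by a perturbation. Fix $z_1\in(0,1)$ with $q(z_1)\ne0$, put $D=\operatorname{diag}(1,\dots,n)$, and define
$$\psi(Z)=\operatorname{tr}\big(DZ(z_1)^{-1}Z'(z_1)\big).$$
This function is continuous and bounded on the compact set $\{\mathcal J\le\min\mathcal J+1\}$. Let $Z_\delta$ minimize $\mathcal J+\delta\psi$ on that set. Then $\mathcal J(Z_\delta)\to\min\mathcal J$ as $\delta\downarrow0$. For small $\delta$, therefore, $Z_\delta$ is a local minimizer on $\mathcal N$ in the $H^2$ norm.

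Proposition 7 applies with $\tilde q=q\,(z-z_1)^2$, whose degree can be taken to be $d+3$. It shows that $\tilde qN_\delta/z$ is holomorphic on $\overline{\mathbb D}$.

Now use the variation $Z_\delta(I+\varepsilon h)$ with $h=q(z)(z-z_1)X$ and $X$ constant. It leaves $\gamma$ unchanged, so
$$2\langle\operatorname{tr}N_\delta h\rangle+\delta\,q(z_1)\operatorname{tr}(DX)=0.$$
Evaluating the mean by the residue at $z_1$ gives
$$\lim_{z\to z_1}(z-z_1)^2N_\delta(z)=-\tfrac12\delta z_1D.$$
Hence $N_\delta$ has distinct eigenvalues near $z_1$. By Proposition 8, the entries of $Z_\delta$ satisfy equations (11) with a degree bound depending only on $n$ and $d$.

Normalize the coefficient vector of each equation to unit length. Along a subsequence these vectors converge, and $Z_\delta$ converges locally uniformly to a minimizer of $\mathcal J$. The equations pass to the limit and remain nontrivial. ∎

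The solutions of (11) form a space of dimension at most $n$. Thus an optimum is specified by a number of parameters that depends only on $n$ and $d$.

### 3.4 On the complexity of ME estimation

The GCM of a state-space model is obtained from a Riccati equation. The next result shows that, unless P = NP, no comparably efficient method exists for the ME-based GCM.

**Proposition 4.** *Let $\ell\ge1$ be given in unary. Consider stable VAR models with rational coefficients, $n=2$, $\Omega=I$ and $\mathcal F=\ln(1+4^\ell)$. It is NP-hard to distinguish*
$$\mathcal F^{\rm ME}\ge\mathcal F-4^{-\ell}\qquad\text{from}\qquad\mathcal F^{\rm ME}\le4^{-\ell}.$$
*This also holds for each fixed $\ell$.*

*Proof.* The reduction is from Subset Sum [24]. Given positive integers $m_0,\dots,m_k$, it asks whether $\sum_{i\ge1}m_is_i=m_0$ for some $s_i\in\{0,1\}$. Below, "poly" denotes a polynomial in $\ell$ and the input length.

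*Determinant equations.* Introduce unknowns $u_i,v_i\in\mathbb R^2$ for $0\le i\le k$. Let $\Delta_1,\dots,\Delta_c$, where $c=4k+5$, be the matrices with columns
$$[v_i,\,0],\quad[0,\,u_i],\quad[u_i+v_i,\,-u_i-v_i],\quad[u_i+v_i,\,u_i],\quad\Big[\sum_{i\ge1}m_iu_i-m_0u_0,\,0\Big].$$
Consider the equations
$$\det(I+\Delta_j)=1,\qquad 1\le j\le c. \tag{12}$$
The first three types are linear and give $u_i=s_ie_1$ and $v_i=s_ie_2$. The fourth then gives $s_i-s_i^2=0$. The last gives $\sum_{i\ge1}m_is_i=m_0s_0$. So a solution with $u_0\neq0$ exists exactly for yes-instances.

*A polynomial family.* Put
$$\lambda_j(w)=\frac{w^2}{j^2}\prod_{i\ne j}\frac{w-i}{j-i},\qquad\omega(w)=w^2\prod_{i}(w-i),$$
where $1\le i,j\le c$. Introduce further unknown $2\times2$ matrices $\Gamma_i$ for $0\le i\le2c(c+1)$. Collect all unknown columns in a $2\times n_y$ matrix $Y$ whose first column is $u_0$. Then
$$\sum_j\lambda_j(w)\Delta_j+\omega(w)\sum_i\Gamma_iw^i=YP(w).$$
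The $n_y\times2$ polynomial matrix $P$ is computable in polynomial time and is divisible by $w^2$. It satisfies $YP(j)=\Delta_j$.

For a yes-instance, take a solution of (12) with $u_0=e_1$. Each $I+\Delta_j$ is unipotent or equals
$$\begin{bmatrix}2&1\\1&1\end{bmatrix}=\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\1&1\end{bmatrix}.$$
Write $I+\Delta_j=(I+U_j)(I+U_j')$ with nilpotent matrices whose entries lie in $\{0,\pm1\}$. The product $\prod_j(I+\lambda_jU_j)(I+\lambda_jU_j')$ has determinant one and degree at most $2c(c+1)$. It equals $I+\Delta_j$ at $w=j$ and $I+O(w^2)$ at zero, so it has the form $I+YP$. Thus there is a $Y$ with
$$\det(I+YP(w))\equiv1,\qquad u_0=e_1,\qquad\|Y\|\le b. \tag{13}$$
Here the norm is the Frobenius norm, and $b=2^{\rm poly}$ can be fixed in advance.

*The model.* Let $\kappa=2^\ell$, and let $\delta>0$ be chosen below. Put
$$K=\kappa e_1e_1^T\in\mathbb R^{2\times n_y},\qquad T=\operatorname{diag}(\kappa^{-1},b\kappa,\dots,b\kappa),\qquad C(z)=z^{-1}TP(z/\delta).$$
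With standard white innovations, define
$$\boldsymbol x=\boldsymbol\epsilon_x+KL\boldsymbol\epsilon_y,\qquad\boldsymbol y=C(L)\boldsymbol x+\boldsymbol\epsilon_y,\qquad
G=\begin{bmatrix}I+zKC&-zK\\-C&I\end{bmatrix}.$$
Since $G(0)=I$ and $\det G=1$, this is a stable VAR model. The process $\boldsymbol x$ is white with covariance $I+KK^T$, so $\mathcal F=\ln(1+\kappa^2)$. If $A(0)=I$ and $B(0)=0$, then
$$A\boldsymbol x+B\boldsymbol y=g_1\boldsymbol\epsilon_x+g_2\boldsymbol\epsilon_y,\qquad g_1=A+BC,\quad g_2=B+zg_1K, \tag{14}$$
with $g_1(0)=I$ and $g_2'(0)=B'(0)+K$.

*Yes-instances.* Take $Y$ from (13), and put $A=I+YP(z/\delta)$ and $B=-zYT^{-1}$. The filter $F=-A^{-1}B$ is a polynomial. In (14), $g_1=I$ and $g_2=z(K-YT^{-1})$. The first column of $K-YT^{-1}$ vanishes, and its norm is at most $\kappa^{-1}$. Hence $\ln\det\Sigma_r\le\kappa^{-2}$, as required.

*No-instances.* Write $O_*$ for a bound with a constant $2^{\rm poly}$ that is independent of $\delta$ and of the filter. It suffices to consider filters with $\det\Sigma_r\le1+\kappa^2$. Let $A$ be the outer whitening filter of $\boldsymbol r$, normalized by $A(0)=I$, and put $B=-AF$.

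The covariance of (14) is $\Sigma_r\succeq I$, so $\operatorname{tr}\Sigma_r\le2+\kappa^2$. Therefore $\|g_1\|_2$, $\|g_2\|_2$ and $\|B\|_2$ are $O_*(1)$. On $|z|\le\frac12$ it follows that $A=g_1-BC=O_*(\delta^{-\deg P})$.

The function $\ln\det A$ is holomorphic in $\mathbb D$ and vanishes at zero. For $\delta\le1/(4c)$, the Borel–Carathéodory inequality gives
$$\ln\det A(\delta j)=O_*\big(\delta\ln(1/\delta)\big),\qquad 1\le j\le c.$$
Put $Y=-B'(0)T=O_*(1)$. Expanding $g_1$ and $B/z$ at zero gives
$$A(\delta j)=I+YP(j)+O_*(\delta).$$
Thus the columns of $Y$ satisfy (12) with errors $O_*(\sqrt\delta)$ when $\delta$ is small.

Reading the equations in the same order as before shows that $u_i=s_ie_1+O_*(\sqrt\delta)$ with $s_i\in\{0,1\}$. It also shows that the integer $\sum_{i\ge1}m_is_i-m_0s_0$ is $O_*(\sqrt\delta)$. For a sufficiently small $\delta=2^{-\rm poly}$ this integer is zero, which forces $s_0=0$.

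The first column of $g_2'(0)$ is $\kappa(e_1-u_0)$. Consequently
$$\det\Sigma_r\ge1+\kappa^2\|e_1-u_0\|^2\ge(1+\kappa^2)\big(1-O_*(\sqrt\delta)\big).$$
A choice $\delta=2^{-\rm poly}$ gives $\mathcal F^{\rm ME}\le4^{-\ell}$. The coefficients of $G$ then have polynomial bit length. ∎

**Remark.** The joint ME measure of [5] begins by regressing the rest of a network out of a pair of signals. For two scalar signals, that step is an ME problem with $n=2$, the case covered by Proposition 4.

## 4 Examples

### 4.1 A scalar target in a first-order network

Consider any stable VAR(1) model with a scalar target, normalized by $\Omega_{xx}=1$. The source may have any dimension, and the innovations may be correlated. Write
$$G_{xx}=1-\alpha z,\qquad S_{x|y}^{-1}=\rho|1-z_0z|^2\quad(|z_0|<1),\qquad\beta=\operatorname{var}(\boldsymbol x_{t-1}\mid\mathcal Y_-).$$
One instance is the excitatory–inhibitory pair
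$$x_t=\tfrac32x_{t-1}-y_{t-1}+\epsilon_{x,t},\qquad y_t=x_{t-1}-\tfrac12y_{t-1}+\epsilon_{y,t},\qquad\Omega=\operatorname{diag}(1,2). \tag{15}$$
Both eigenvalues of its transition matrix equal $\frac12$.

### 4.2 A network with four nodes

Let $n=n_y=2$ and $\Omega=I$. Take the VAR(1) transition matrix
$$\begin{bmatrix}D&-D^2C^{-1}\\C&-CDC^{-1}\end{bmatrix},\qquad D=\begin{bmatrix}\alpha&0\\0&0\end{bmatrix},\quad C=\begin{bmatrix}1&1\\0&1\end{bmatrix}. \tag{16}$$
Its square is zero, so the model is stable for every $\alpha$. It is feedback-stabilized for $\alpha>1$.

## 5 Results

### 5.1 Results on the scalar target

**Proposition 5.** *In Section 4.1, suppose $|\alpha|>1$. Then every minimizer is a constant multiple of*
$$A_{\zeta,w}(z)=(1-\zeta z)\exp\Big(-\frac{w\zeta z}{1-\zeta z}\Big),\qquad\zeta=\pm1,\quad w>0,$$
*and (8) has one atom, of mass $-w$ at $\zeta$. Let $1-bz$ be the remainder of $A_{\zeta,w}$ modulo $z(z-z_0)$. Then*
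$$\mathcal F-\mathcal F^{\rm ME}=\ln\min_{\zeta=\pm1,\ w\ge0}\left\{1+\beta(\alpha-b)^2+\frac{2e^w(1-\zeta z_0)-1-b^2+2bz_0}{\rho(1-z_0^2)}\right\}. \tag{17}$$

*Proof.* Since $d\le1$, Proposition 2 gives exactly one atom. It lies at $\pm1$ because the filter is real. Eqs. (2) and (9) give the stated form.

The functions $A_{\zeta,w}$ and $1-bz$ have the same $R$. Hence
$$Q(A_{\zeta,w})=Q(1-bz)+\|A_{\zeta,w}W\|_2^2-\|(1-bz)W\|_2^2.$$
The VAR equation gives $Q(1-bz)=1+\beta(\alpha-b)^2$. Since $|A_{\zeta,w}|^2=e^w|1-\zeta z|^2$ on $\mathbb T$, the two norms give the fraction in (17). Minimizing $J$ over constant multiples of $A_{\zeta,w}$ gives $\ln Q(A_{\zeta,w})$, and (6) completes the proof. ∎

The fraction in (17) is nonnegative, because multiples of $z(z-z_0)$ are orthogonal to $1$ and $z$ in the weight $|W|^2$.

For (15), one has $\rho=3$, $z_0=\frac12$ and $\beta=4$. The choice $\zeta=-1$ gives $b\le-1$ and a value of at least $26$ in the braces. For $\zeta=1$ and $u=e^w$, the expression in braces is
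$$1+\frac{(2-u)^2}{u^2}+\frac{4(u-1)^3}{9u^2}.$$
It is minimized at the real root of $u^3+6u=16$. With $\Sigma_x=(13+3\sqrt{17})/8$, this gives
$$\mathcal F\approx1.154,\qquad\mathcal F^{\rm ME}\approx1.076,\qquad w\approx0.565.$$
If the stable-case spectrum $\Omega_{xx}/|G_{xx}|^2$ were used here, the resulting fGCM would have mean $\mathcal F+2\ln\frac32\approx1.965$. That value agrees with neither measure.

### 5.2 On the genus of the spectral curve

**Proposition 6.** *In model (16), let $\alpha>1$ be sufficiently close to $1$. For every minimizer, the curve $\mathcal C$ is connected and has positive genus. No minimizer is a finite sum $\sum_kR_ke^{r_k}$ with rational matrices $R_k$ and rational functions $r_k$.*

*Proof.* At $\alpha=1$ the minimizers are $OG_{xx}$. Put $v=2-z-z^{-1}$. From $S_{x|y}^{-1}=G_{xx}^*G_{xx}+C^TC$ one obtains
$$\operatorname{tr}M=\frac{4v+1}{3v+2},\qquad(\operatorname{tr}M)^2-4\det M=\frac{4v^2+1}{(3v+2)^2}. \tag{18}$$
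The discriminant has four simple zeros.

As $\alpha\downarrow1$, the normalized factors $W$ and $\Phi$ converge uniformly on $\mathbb T$. Any sequence of minimizers is therefore a minimizing sequence for the problem at $\alpha=1$. A subsequence converges in $H^2$ to some $OG_{xx}$.

With $q_0$ from (2), the functions $|q_0|^2M$ are trigonometric polynomials of bounded degree, so their coefficients converge. The trace and the discriminant thus converge to (18) locally uniformly away from $0$, $\infty$ and $3v+2=0$. For $\alpha$ near $1$, it follows that $\operatorname{tr}M>0$ on $\mathbb T$ and that the double cover $\mathcal C$ has at least four branch points. It is connected and has positive genus.

Suppose $Z$ is a finite sum as stated. One may assume that the $r_k$ have nonconstant differences. Then $\varphi=\sum_k\rho_ke^{r_k}$ with $\rho_k$ meromorphic on $\mathcal C$, while $\varphi'/\varphi$ is also meromorphic. The $e^{r_k}$ are linearly independent over the algebraic functions, so every nonzero term has the logarithmic derivative $\varphi'/\varphi$. Two such terms would have a constant ratio, which is impossible.

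Hence $Z$ is a rational matrix times one scalar exponential. Comparing determinants gives $Z=\tilde Rs_{\mu/2}$, where $\tilde R$ is rational without poles in $\overline{\mathbb D}$. The functions $s_{t\mu}I$ then divide $Z$ for small $t$. Eq. (20) in the Appendix gives $\int\operatorname{tr}M\,d\mu=0$. This contradicts $\mu\ne0$ and $\operatorname{tr}M>0$. ∎

## 6 Discussion

Negative values of the ME-based fGCM were observed in [5] and attributed to an exchange of power between frequencies. Proposition 2 shows that this exchange becomes singular in a feedback-stabilized network. Nearly optimal filters concentrate a fixed amount of logarithmic power in shrinking bands around at most $d$ frequencies, and the residual variance diverges. Applications to such networks therefore need a constraint on the filter gain, or the limiting measure (8) in place of a residual spectrum.

Several limitations remain. Proposition 3 gives the form of an optimum, but its parameters must still be found by a nonconvex optimization. Uniqueness is not claimed, so the limit in (8) may depend on the subsequence.

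The models in Proposition 4 are badly conditioned, and their order and source dimension grow with the input. The complexity for uniformly conditioned spectra, or for scalar targets of high order, is not settled here. All results concern known Gaussian models, and estimation from finite data has not been examined.

## 7 Conclusions

For every positive definite rational spectrum, ME estimation has a limiting solution with finitely many parameters. This solution is the known rational filter exactly when the target's VAR block has no unstable zero. Otherwise it contains spectral atoms, and for multivariate targets it can require functions on curves of positive genus. Its value is NP-hard to approximate even when the GCM is known exactly.

## Appendix A. Local minimizers with a zero-free determinant

In both appendices, $q$ is any real polynomial of degree $m\ge1$ with all zeros in $\mathbb D$. The function $\gamma$ is any $C^1$ function of the remainder of $Z$ modulo $q$. The function $Z$ is a local minimizer of $\|Z\|_2^2+\gamma(Z)$ on $\mathcal N$ in the $H^2$ norm. On $\mathbb T$, put $M=ZZ^*$ and $N=Z^*Z$.

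**Proposition 7.**

*(a) The functions $qM$ and $qN$ have only positive Fourier indices. The functions $|q|^2M$ and $|q|^2N$ are trigonometric polynomials of degree less than $m$.*

*(b) The determinant $\det Z$ is a rational function times $s_\mu$, where $\mu$ is carried by the finite set $\Xi=\{\zeta\in\mathbb T:\det M(\zeta)=0\}$.*

*(c) The function $Z$ extends meromorphically to the sphere minus $\Xi$, with pole orders bounded by those of $M$. In a punctured neighborhood of each $\zeta\in\Xi$, it is holomorphic and invertible and satisfies $\|Z(z)\|\le\exp(C/|z-\zeta|)$.*

*Proof.* (a) For a matrix polynomial $h$, the variation $(I+\varepsilon h)Z$ gives
$$2\langle\operatorname{tr}hM\rangle+\gamma'(Z)[hZ]=0. \tag{19}$$
If $q$ divides $h$, the second term vanishes. Hence $qM$ has only positive indices, and $|q|^2M$ has no index below $1-m$. Being Hermitian, it has none above $m-1$. The variation $Z(I+\varepsilon h)$ gives the same conclusions for $N$. In particular, $Z$ is bounded.

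(b) The outer part of $\det Z$ has squared modulus $\det M$, so it is rational. It remains to locate $\mu$.

*Removing a small inner factor.* Let $V_t$ be nonconstant real inner functions such that $V_t^{-1}Z\in\mathcal N$, $V_t(0)\succ0$ and $\tau_t=\operatorname{tr}(I-V_t(0))\to0$. The functions $h_t=(I-V_t)/\tau_t$ have nonnegative Hermitian part, and $h_t(0)\succeq0$ has trace one. Along a subsequence they converge locally uniformly to some $h$. Its Herglotz measure $H$ satisfies $\operatorname{tr}H(\mathbb T)=1$. The claim is that
$$\int\operatorname{tr}(M\,dH)=0. \tag{20}$$

The function $V_t^{-1}Z$ has the same $H^2$ norm as $Z$. It converges to $Z$ in $H^2$, because $Z$ is bounded and $\|I-V_t\|_2^2=2\tau_t$. On compact sets, $V_t^{-1}=I+\tau_th+o(\tau_t)$. Local minimality therefore gives $\gamma'(Z)[hZ]\ge0$.

On the other hand, apply (19) to $h(rz)$ and let $r\uparrow1$. Since $M$ is continuous, this gives
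$$\gamma'(Z)[hZ]=-2\int\operatorname{tr}(M\,dH)\le0.$$
This proves (20).

*Constructing the factors.* Suppose $\mu(\mathbb T\setminus\Xi)>0$. Choose a closed set $E\subset\mathbb T\setminus\Xi$, invariant under conjugation, with $\mu(E)>0$. For $0<t\le1$, put $\sigma_t=s_{t\mu|_E}$ and write
$$\overline{ZH^2(\mathbb C^n)+\sigma_tH^2(\mathbb C^n)}=V_tH^2(\mathbb C^n).$$
The inner function $V_t$ is a left divisor of both $Z$ and $\sigma_tI$, so $\det V_t$ divides $\sigma_t^n$. Normalize it by $V_t(0)\succ0$. This makes $V_t$ unique, and hence real. Moreover, $\det V_t=s_{\nu_t}$ with $\nu_t\le nt\mu|_E$.

The function $V_t$ is not constant. Otherwise there would be matrix polynomials with $ZP_k+\sigma_tP_k'\to I$ in $H^2$. The determinants of these functions belong to $\sigma_tH^\infty$, since $\sigma_t$ divides $\det Z$. By Hölder's inequality they converge to $1$ in $H^{2/n}$. But $\sigma_tH^{2/n}$ is closed and does not contain $1$.

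Thus $0<\tau_t\to0$, and
$$\nu_t(\mathbb T)=-\ln\det V_t(0)=\tau_t+O(\tau_t^2).$$

*Locating the limiting measure.* Use the identity
$$2I-V-V^*=(I-V^*V)+(I-V)^*(I-V)$$
and the inequality $\operatorname{tr}(I-V^*V)\le-2\ln|\det V|$. For fixed $z\in\mathbb D$ they give
$$\operatorname{Re}\operatorname{tr}h_t(z)\le\frac1{\tau_t}\int\frac{1-|z|^2}{|\zeta-z|^2}\,d\nu_t(\zeta)+O(\tau_t).$$
In the limit,
$$\operatorname{Re}\operatorname{tr}h(z)\le\max_{\zeta\in E}\frac{1-|z|^2}{|\zeta-z|^2}.$$
Hence $H$ is carried by $E$. Since $M$ is uniformly positive definite on $E$, this contradicts (20).

(c) By (b) and Cramer's rule, $Z^{-1}$ is bounded in $\mathbb D$ away from $\Xi$. Near $\zeta\in\Xi$ it satisfies $\|Z^{-1}\|\le\exp(C/|z-\zeta|)$. For $|z|>1$, define
$$Z(z)=M(z)Z(1/z)^{-T}.$$
Near each point of $\mathbb T\setminus\Xi$, the interior and exterior functions are bounded and have the same boundary values almost everywhere. Morera's theorem joins them holomorphically. The remaining assertions follow from the formula. ∎

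## Appendix B. The spectral curve and the differential equations

**Proposition 8.** *Suppose in addition that $N(z)$ has $n$ distinct eigenvalues for some $z\in\mathbb C$. Then (10) holds, with essential singularities only above $\Xi$. Each entry of $Z$ satisfies a nontrivial equation (11) whose degrees are bounded in terms of $n$ and $m$.*

*Proof.* The identity $MZ=ZN$ holds on $\mathbb T$, and hence everywhere by continuation. So $M$ and $N$ have the same characteristic polynomial $\chi(z,\lambda)$, which has no repeated factor. On its Riemann surface $\mathcal C$, the eigenprojection of $N$ is
$$\Pi(P)=\frac{\operatorname{adj}(\lambda I-N(z))}{\partial_\lambda\chi(z,\lambda)}.$$
Write $\Pi=v\tilde v$ with a meromorphic column $v$ and row $\tilde v$. Let $u$ be a meromorphic eigenvector of $M$ that is nonzero on each component. Since the eigenvalues are simple,
$$Z(z)v(P)=\varphi(P)u(P)$$
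for a scalar function $\varphi$ that is meromorphic except above $\Xi$. Summing $Z\Pi=\varphi\,u\tilde v$ over the sheets gives (10) with $K=u\tilde v$.

Consider a point above $\zeta\in\Xi$. By Rellich's theorem, $z-\zeta$ is a local coordinate there. By Proposition 7(c), $\varphi$ has no zeros or poles in a punctured neighborhood, and $|\varphi|\le\exp(C'/|z-\zeta|)$. Hence $\varphi=(z-\zeta)^ke^g$, where $k$ is an integer and $g$ is holomorphic in the punctured neighborhood, with $\operatorname{Re}g\le C''/|z-\zeta|$. The Borel–Carathéodory inequality, applied to the principal part of $g$, shows that $g$ has at most a simple pole. Thus $\varphi$ is a Baker–Akhiezer function.

For the degree bound, call a number *bounded* if it has a bound depending only on $n$ and $m$. By Proposition 7(a), the entries of $M$ and $N$ have bounded degree. So the size of $\Xi$, the number of poles of $\Pi$, and the number of zeros of $dz$ on $\mathcal C$ are bounded. Zeros and poles are counted with multiplicity.

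Let $f$ be an entry of $Z\Pi$, and consider a component on which $f\not\equiv0$. Away from the points above $\Xi$, it has a bounded number of poles by Proposition 7(c). At a point above $\zeta\in\Xi$,
$$f=(z-\zeta)^ke^{c/(z-\zeta)}f_0,$$
where $f_0$ is holomorphic and nonzero.

On $\mathbb T$, the projection $\Pi$ is orthogonal and $Z\in L^\infty$, so $f$ is in $L^\infty$ near this point. The product of the exponential factors at $\zeta e^{i\theta}$ and $\zeta e^{-i\theta}$ is independent of $\theta$. It follows that $k\ge0$.

The residue theorem for $df/f$ now bounds the number of zeros of $f$ by its number of poles. Hence $w=f^{-1}df/dz$ is meromorphic with a bounded number of poles. Put $w=0$ on components where $f\equiv0$.

Define $w_0=1$ and $w_{j+1}=dw_j/dz+ww_j$, so that $f^{(j)}=w_jf$. There is an effective divisor of bounded degree $\Lambda$ that dominates the poles of $w_0,\dots,w_n$. Consider the $(n+1)(\Lambda+1)$ functions
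$$z^lw_j,\qquad0\le l\le\Lambda,\quad0\le j\le n.$$
Their poles are dominated by one effective divisor of degree $(n+1)\Lambda$. Since $\mathcal C$ has at most $n$ components, they lie in a space of dimension at most $(n+1)\Lambda+n$. They are therefore linearly dependent.

A dependence gives an equation (11) that is satisfied by every branch of $f$. It is also satisfied by the sum of the branches, which is the corresponding entry of $Z$. ∎

## References

[1] C. W. J. Granger, "Investigating causal relations by econometric models and cross-spectral methods," *Econometrica*, vol. 37, 1969.

[2] J. Geweke, "Measurement of linear dependence and feedback between multiple time series," *J. Amer. Statist. Assoc.*, vol. 77, 1982.

[3] L. Barnett, A. B. Barrett, and A. K. Seth, "Granger causality and transfer entropy are equivalent for Gaussian variables," *Phys. Rev. Lett.*, vol. 103, 2009.

[4] L. Ning and Y. Rathi, "A dynamic regression approach for frequency-domain partial coherence and causality analysis of functional brain networks," *IEEE Trans. Med. Imaging*, vol. 37, 2018.

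[5] L. Ning, "Minimum-entropy causal inference and its application in brain network analysis," arXiv:2209.03329, 2022.

[6] M. V. Tsodyks, W. E. Skaggs, T. J. Sejnowski, and B. L. McNaughton, "Paradoxical effects of external modulation of inhibitory interneurons," *J. Neurosci.*, vol. 17, 1997.

[7] H. Ozeki, I. M. Finn, E. S. Schaffer, K. D. Miller, and D. Ferster, "Inhibitory stabilization of the cortical network underlies visual surround suppression," *Neuron*, vol. 62, 2009.

[8] M. L. Rosinberg, G. Tarjus, and T. Munakata, "Influence of time delay on information exchanges between coupled linear stochastic systems," arXiv:1806.09273, 2018.

[9] M. Galrinho, N. Everitt, and H. Hjalmarsson, "ARX modeling of unstable linear systems," arXiv:1603.04184, 2016.

[10] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

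[11] C. Ganesh and J. B. Pearson, "$H^2$-optimization with stable controllers," *Automatica*, vol. 25, 1989.

[12] J. A. Hummel, S. Scheinberg, and L. Zalcman, "A coefficient problem for bounded nonvanishing functions," *J. Analyse Math.*, vol. 31, 1977.

[13] C. Bénéteau and B. Korenblum, "Some coefficient estimates for $H^p$ functions," *Contemp. Math.*, vol. 364, 2004.

[14] D. Aharonov, C. Bénéteau, D. Khavinson, and H. Shapiro, "Extremal problems for nonvanishing functions in Bergman spaces," *Oper. Theory Adv. Appl.*, vol. 158, 2005.

[15] B. A. Dubrovin, "Theta functions and non-linear equations," *Russian Math. Surveys*, vol. 36, 1981.

[16] J. Moser and A. P. Veselov, "Discrete versions of some classical integrable systems and factorization of matrix polynomials," *Comm. Math. Phys.*, vol. 139, 1991.

[17] M. Fu, "Pole placement via static output feedback is NP-hard," *IEEE Trans. Automat. Control*, vol. 49, 2004.

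[18] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[19] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[20] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.

[21] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[22] M. Rosenblum and J. Rovnyak, *Hardy Classes and Operator Theory*. Oxford University Press, 1985.

[23] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[24] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
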